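\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\req}[1]{(\ref{#1})}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newenvironment{prf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\Box$\par}

\begin{document}
\begin{frontmatter}
\title{The filtering capacity of noisy buyer feedback for sellers of fixed honesty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much honesty, and how much trade, noisy buyer feedback can sustain in an Internet market. Each seller keeps his promises with a probability that is fixed for life, at a convex cost. Each sale produces an independent, imperfect rating on a finite scale. The only incentive is future business, which buyers may withhold and the web-site may end for good, on the basis of the seller's own record. We give an explicit necessary and sufficient condition for a pair (honesty, volume) to be sustainable. Whenever it holds, a threshold on the seller's cumulative score defeats every other honesty level. This yields the exact optimal growth rate of a mean-field market in which profitable sellers are imitated, and a square-root law for the profit margin that full honesty requires.
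\end{abstract}

\begin{keyword}
Reputation; Internet Commerce; Moral hazard; Selection; Wiener--Hopf factorization.\\
{\it PACS: } 02.50.Le; 05.40.Fb; 87.23.Ge
\end{keyword}
\end{frontmatter}

\section{The Problem}

An online buyer pays before he can inspect what he has bought. Markets of this kind are exposed to the collapse of quality described by Akerlof \cite{akerlof}, and their usual protection is the record of ratings that each seller collects. Ratings, however, are noisy. They exist only for sales that were allowed to take place, and in a growing market many sellers have collected few of them. How much honesty can such feedback support, and how much trade must be given up to obtain it?

Laureti, Slanina, Yu and Zhang \cite{lsyz} approached this question as one of natural selection. In their model sellers multiply according to their profits and buyers according to their satisfaction. In the simplest version, a seller of honesty $h$ sells in proportion to $h^\alpha$, and a large exponent $\alpha$ makes full honesty the fittest choice. But reputation is taken there to equal honesty, and $\alpha$ is a free parameter. The authors show numerically that a two-level reputation can slow down growth, and they compare this to transmission through a narrow channel. They do not say what the capacity of the channel is.

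Here we compute it. We let reputation be learned from independent noisy ratings, and we allow buyers and the web-site to react to a seller's record in any way. As in \cite{lsyz}, an active seller cannot change his honesty. We take honesty to be the probability of a correct delivery, and we assume that its cost is convex and that delisting is permanent. Our main result, Theorem \ref{main}, describes exactly the sustainable pairs of honesty and volume, for every noisy finite rating form and every discount rate. In particular, the largest local exponent that feedback can produce at honesty $h$ is
\[
\alpha_{\max}=h\,C_r(h),\qquad C_r(h)=\sum_{n\ge1}\frac{\Ex|X_n|}{2n\,(1+r)^n},
\]
where $X_n$ is the statistical score of $n$ ratings and $r$ is the discount rate per visit. Theorem \ref{dyn} turns this into a formula for the best growth rate of a market of buyers and imitating sellers. We then compare the damage done by noise with that done by coarse rating scales.

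That quality needs a premium, of the order of the interest rate when cheating is observed, goes back to Klein and Leffler \cite{kl} and Shapiro \cite{shapiro}. Dellarocas \cite{dell} treated noisy feedback for a seller who chooses his effort anew in each period. Rating scales have been optimized for ranking sellers of given quality \cite{gj,ssw}, and disclosure rules for motivating an agent who is paid according to his reputation \cite{hl,ss}. The work closest to ours concerns a hidden action that is taken once and followed by a stream of signals. Hoffmann, Inderst and Opp \cite{hio} find the best time to pay such an agent, and Georgiadis and Szentes \cite{gs} the best way to stop a diffusion of scores; see also \cite{vsm}. In those papers the incentive is money. Continuation serves as a reward in \cite{cklt}, with a single interim review and bounded payments. In our problem a sale is the only reward, and it is also the only source of information.

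The main difficulty is a familiar one in the theory of moral hazard \cite{mirrlees}: a rule that deters small deviations need not deter large ones. The classical remedies \cite{rogerson,jewitt} impose conditions that make the agent's payoff concave. We prove instead that the locally optimal rule is always globally effective, by comparing the Wiener--Hopf factors of two random walks (Proposition \ref{global}). This is the central new step. The local bound (Proposition \ref{local}) adapts known ideas from optimal stopping and Gittins indices \cite{dlt,weber,km}.

\section{The Model}

A seller of honesty $h\in[0,1]$ delivers what he promised with probability $h$, independently in each sale. His mean gain per sale is $g(h)$, a positive, concave, continuously differentiable function with $g'<0$. The choice made in \cite{lsyz} is $g(h)=1+m-h$, where $m>0$ is the profit margin. The temptation to cheat is measured by
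\[
\gamma(h)=-g'(h)/g(h)>0 .
\]

A \emph{rating form} is a pair of distinct, strictly positive probability vectors $P,Q$ on a finite set. A correct delivery is rated according to $P$, an incorrect one according to $Q$. The ratings $Y_1,Y_2,\dots$ of a seller are therefore independent, with law
\begin{equation}\label{ph}
P_h=hP+(1-h)Q .
\end{equation}
His \emph{record} after $n\ge0$ sales is $Y^n=(Y_1,\dots,Y_n)$.

A \emph{filter} is a pair of arbitrary functions $a,f$ from records to $[0,1]$. On reaching the record $y$ a seller stays listed with probability $a(y)$, and is otherwise removed for good. For the empty record, $a$ is the probability of admission. While his record is $y$, each visiting buyer purchases with probability $f(y)$. Thus $a$ describes the web-site and $f$ the buyers. For example, $f$ may be any reputation index in $[0,1]$ raised to a power $\alpha>0$.

We measure the age $s$ of a seller so that visits form a Poisson process of rate one. Let $K_h(s)$ be the expected rate of sales, at age $s$, of an applicant of honesty $h$. Given $r>0$, his \emph{volume} is
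\begin{equation}\label{vol}
N(h)=N_r(h)=r\int_0^\infty e^{-rs}K_h(s)\,ds .
\end{equation}
It equals one if he is never refused a sale. For the moment $r$ may be read as a discount rate. In Section \ref{sdyn} it will be produced by the growth of the market. We call a pair $(h,v)$ \emph{sustainable} if some filter satisfies
\begin{equation}\label{sust}
N(h)=v,\qquad g(h')N(h')\le g(h)N(h)\quad\text{for all }h'\in[0,1].
\end{equation}

Put $\beta=1/(1+r)$, and let $T$ be independent of the ratings, with $\Prb(T=n)=(1-\beta)\beta^n$ for $n\ge0$. Waiting for a sale at record $y$ gives an expected discount factor $f(y)/(f(y)+r)$. Summing over successive sales, and using $r\beta=1-\beta$, we obtain
\begin{equation}\label{weights}
N(h)=\Ex_h\,w_T,\qquad w_n=\prod_{i=0}^n a(Y^i)\,\frac{(1+r)f(Y^i)}{f(Y^i)+r}.
\end{equation}
The weight $w_n$ depends only on $Y^n$, and $1\ge w_0\ge w_1\ge\dots\ge0$. Conversely, every such sequence comes from a filter with $f\equiv1$.

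Now fix a target $h\in(0,1]$. Unless otherwise stated, $\Ex$ and $\Prb$ refer to this honesty. The \emph{score} of a rating and the cumulative score are
\[
\xi(y)=\frac{P(y)-Q(y)}{P_h(y)},\qquad X_n=\xi_1+\dots+\xi_n,\qquad \xi_i=\xi(Y_i).
\]
The steps of this random walk are bounded, have mean zero, and take both signs. Let
\[
J_n=-\min_{0\le i\le n}X_i,\qquad J=J_T,
\]
and let $q$ be the quantile function of $J$. We define the \emph{capacity} of the form, and its capacity at volume $v\in(0,1]$, by
\begin{align}
C=C_r(h)&=\Ex J=\sum_{n\ge1}\frac{\beta^n}{2n}\,\Ex|X_n|,\label{cap}\\
c_r(h,v)&=C_r(h)-\frac1v\int_0^v q(u)\,du .\label{capv}
\end{align}
The series in \req{cap} follows from Spitzer's identity, recalled in \req{wh} below. The function $c_r(h,\cdot)$ is continuous and nonincreasing. It equals $C$ for $v\le\Prb(J=0)$, a probability which is at least $1-\beta$, and it vanishes at $v=1$.

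Finally we describe the filters that will turn out to be optimal. Given $p\in[0,1]$, let $\varphi(x)$ equal $1$ for $x>0$, $p$ for $x=0$, and $0$ for $x<0$. The \emph{credit filter} with credit $b\ge0$ and admission probability $\theta$ has
\begin{equation}\label{credit}
f\equiv1,\qquad w_n=\theta\,\varphi(b-J_n).
\end{equation}
An admitted seller starts with the balance $b$, each rating adds its score, and he is delisted when the balance becomes negative. The number $p$ only settles ties. With a binary form, he stays as long as his number of positive ratings does not fall more than a fixed amount behind the number expected at honesty $h$.

\begin{theo}\label{main}
Let the gain $g$ and the rating form be as above, and let $r>0$ and $h,v\in(0,1]$. The pair $(h,v)$ is sustainable if and only if
\begin{equation}\label{crit}
\gamma(h)\le c_r(h,v).
\end{equation}
In that case it is sustained by a credit filter under which $h$ is the only maximizer of $gN$. In particular, $h$ is sustainable at some positive volume if and only if $\gamma(h)\le C_r(h)$.
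\end{theo}

Zero honesty is sustainable at any volume $v$: admit sellers with probability $v$ and ignore the ratings. The next two sections prove the two halves of the theorem.

\section{Maximal selective pressure}

We first ask how steeply the volume can depend on honesty.

\begin{propo}\label{local}
Every filter with $N(h)=v>0$ satisfies $N'(h)\le v\,c_r(h,v)$. Equality holds for credit filters with $\theta=1$, and these realize every $v\in(0,1)$.
\end{propo}

\begin{prf}
The logarithmic derivative in $h$ of the probability of a record $Y^n$ is $X_n$, which is $O(n)$ uniformly in $h$. We may therefore differentiate \req{weights} term by term:
\begin{equation}\label{deriv}
N'(h)=\Ex[w_TX_T].
\end{equation}

Let $U(x)=\Ex(x-J)^+$. This function is nonnegative and vanishes for $x\le0$. Condition on the first step of the walk. With probability $1-\beta$ we have $T=0$ and $J=0$. Otherwise $J=(J'-\xi_1)^+$, where $J'$ is a copy of $J$ independent of $\xi_1$. Taking means gives $C=\beta\,[C+\Ex U(\xi_1)]$. For $x\ge0$ we also have
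\[
\bigl(x-(J'-\xi_1)^+\bigr)^+=(x+\xi_1-J')^+-(\xi_1-J')^+ .
\]
These two facts yield
\begin{equation}\label{bell}
U(x)=(1-\beta)(x-C)+\beta\,\Ex U(x+\xi_1),\qquad x\ge0 .
\end{equation}

The height above the running minimum, $Z_n=X_n+J_n$, satisfies $Z_0=0$ and $Z_{n+1}=(Z_n+\xi_{n+1})^+$. By \req{bell},
\begin{align}
\Ex[w_T(Z_T-C)]&=\sum_{n\ge0}\beta^n\,\Ex\bigl[w_n\bigl(U(Z_n)-\beta U(Z_{n+1})\bigr)\bigr]\nonumber\\
&=\sum_{n\ge1}\beta^n\,\Ex\bigl[(w_n-w_{n-1})\,U(Z_n)\bigr]\le0 .\label{tele}
\end{align}
Hence
\begin{equation}\label{two}
N'(h)\le\Ex[w_T(C-J)]\le vC-\int_0^vq(u)\,du .
\end{equation}
The last step holds because a weight in $[0,1]$ with mean $v$ minimizes $\Ex[w_TJ]$ by sitting on the smallest values of $J$.

The weight $\varphi(b-J)$ does sit on the smallest values. Moreover $\varphi(b-J_n)$ can drop only at a new minimum of the walk, where $U(Z_n)=U(0)=0$. So both inequalities in \req{two} are equalities for credit filters with $\theta=1$. Given $v\in(0,1)$, take $b=q(v)$. Then $\Prb(J<b)\le v\le\Prb(J\le b)$, and a suitable $p$ gives volume $v$.
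\end{prf}

If $h>0$ maximizes $gN$, the left derivative of $gN$ at $h$ is nonnegative, that is, $N'(h)/N(h)\ge\gamma(h)$. So condition \req{crit} is necessary. The proposition also shows that the local exponent $hN'(h)/N(h)$ has maximum $hC_r(h)$, attained with zero credit.

\section{Credit filters}

A seller might prefer to cheat heavily and accept a short life. The next proposition excludes this, together with every other change of honesty.

\begin{propo}\label{global}
Consider a credit filter with target $h$, with $\theta=1$ and $N(h)=v>0$. For every $\eps\ne0$ with $h+\eps\in[0,1]$,
\begin{equation}\label{tangent}
\bigl(1-\eps\,c_r(h,v)\bigr)\,N(h+\eps)<N(h).
\end{equation}
\end{propo}

In other words, the graph of $1/N$ lies above its tangent at the target.

We work with finite signed measures on the line. Products and quotients refer to convolution, and a number stands for that multiple of the unit mass at zero. The mass of a positive measure $\nu$ is $|\nu|$. Measures act on bounded functions by $(\nu F)(b)=\int F(b+x)\,\nu(dx)$. On measures with a finite first moment, the operation $(D\nu)(dx)=x\,\nu(dx)$ obeys the Leibniz rule.

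Let $\mu$ be the law of $\xi_1$. Put $\Pi=\sum_{n\ge1}\beta^n\mu^n/n$, and let $\Pi^+,\Pi^-$ be its restrictions to the two open half-lines. Both have unbounded support. Let $R$, $R^+$ and $R^-$ be the laws of $X_T$, of $\max_{i\le T}X_i$ and of $\min_{i\le T}X_i=-J$. Let $G^\pm(dx)$ be the sum over $n$ of $\beta^n$ times the probability that the walk first enters the positive (negative) open half-line at step $n$, and does so in $dx$. The following identities hold for any step law (see \cite{spitzer} and \cite[Chapters XII and XVIII]{feller}):
\begin{equation}\label{wh}
R=\frac{1-\beta}{1-\beta\mu}=R^+R^-,\qquad
R^\pm=\exp\bigl(\Pi^\pm-|\Pi^\pm|\bigr)=\frac{1-|G^\pm|}{1-G^\pm}.
\end{equation}
In particular $R^\pm$ has an inverse of mass one, carried by the same closed half-line.

A subscript $\eps$ will denote the same objects for a seller of honesty $h+\eps$, whose ratings are still scored with the function $\xi$ of the target. By \req{ph}, $P_{h+\eps}=(1+\eps\xi)P_h$, so that $\mu_\eps=\mu+\eps D\mu$. Since $D\Pi=\beta D\mu/(1-\beta\mu)$, we find
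\begin{equation}\label{tilt}
R/R_\eps=1-\eps D\Pi .
\end{equation}
We split $D\Pi=\Lambda_-+\Lambda_+$, where
\[
\Lambda_-=D\Pi^-+C,\qquad \Lambda_+=D\Pi^+-C .
\]
Both pieces have total mass zero, by \req{cap} and $\Ex X_n=0$.

The likelihood ratio of a path is $\prod_{i\le n}(1+\eps\xi_i)\le e^{\eps X_n}$. It is smaller than one whenever $\eps X_n<0$. Take the upper sign below if $\eps<0$ and the lower sign if $\eps>0$. Then $G^\pm-G^\pm_\eps$ is a nonzero positive measure. With $\rho=(1-|G^\pm_\eps|)/(1-|G^\pm|)$, formula \req{wh} gives
\begin{equation}\label{defA}
A:=\frac{R^\pm_\eps}{R^\pm}=\rho-\nu,\qquad \nu=\rho\,\frac{G^\pm-G^\pm_\eps}{1-G^\pm_\eps}.
\end{equation}
Here $\nu$ is a positive measure on the corresponding open half-line. Its support is unbounded, because $G^\pm_\eps\ne0$. Since $A$ has mass one, $\rho=1+|\nu|$.

Keep $p$ fixed and let the credit vary. The volumes of the two sellers are
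\[
F(b)=(R^-\varphi)(b),\qquad F_\eps(b)=(R^-_\eps\varphi)(b).
\]
Both vanish outside the set $\mathcal B=\{b:\varphi(b)>0\}$. On $\mathcal B$ we have $F(b)\ge(1-\beta)\varphi(b)$, so $F$ is bounded away from zero there. Write $c(b)=c_r(h,F(b))$ for $b\in\mathcal B$. This function is nonincreasing, with values in $[0,C]$. From \req{wh} we get $DR^-=(D\Pi^-)R^-$, and therefore
\begin{equation}\label{eigen}
(\Lambda_-F)(b)=\Ex[(C-J)\varphi(b-J)]=c(b)F(b),
\end{equation}
where the right side is read as zero outside $\mathcal B$.

\begin{lemm}\label{key}
For $\eps\neq0$ and $b\in\mathcal B$ we have $\bigl((1-\eps\Lambda_-)F_\eps\bigr)(b)<F(b)$.
\end{lemm}

\begin{prf}
Call a \emph{tail} any half-line $(-\infty,z)$ or $(-\infty,z]$ contained in $(-\infty,0)$. We shall write
\begin{equation}\label{theta}
R^--(1-\eps\Lambda_-)R^-_\eps=\Theta\,\tilde R,
\end{equation}
where $\tilde R$ is $R^-$ or $R_\eps^-$, and where $\Theta$ is carried by $(-\infty,0]$, has mass zero, and is negative on every tail $H$.

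Let $\eps<0$. Take $\tilde R=R^-_\eps$ and $\Theta=R^-/R^-_\eps-(1-\eps\Lambda_-)$, which has the required support and mass. By \req{tilt}, $R^-/R^-_\eps=A(1-\eps\Lambda_--\eps\Lambda_+)$. The measures $1$, $A$ and $A\Lambda_+$ vanish on $H$. Hence, by \req{defA},
\[
\Theta(H)=-\eps\bigl((A-1)\Lambda_-\bigr)(H)=|\eps|\int\bigl[\Lambda_-(H)-\Lambda_-(H-x)\bigr]\,\nu(dx).
\]
Here $x>0$, and the bracket equals $\int_{H\setminus(H-x)}y\,\Pi(dy)$. It is nonpositive, and negative for large $x$. Thus $\Theta(H)<0$.

Let $\eps>0$. Take $\tilde R=R^-$ and $\Theta=1-A(1-\eps\Lambda_-)$, which again has the required support and mass. By \req{tilt}, $\Theta=1-R^+/R^+_\eps-\eps A\Lambda_+$. The measures $1$, $R^+/R^+_\eps$ and $\Lambda_+$ vanish on $H$. Hence
\[
\Theta(H)=\eps\int\Lambda_+(H-x)\,\nu(dx).
\]
Now $x<0$. The integrand is zero if $0\notin H-x$. Otherwise it equals $-\int_{y\notin H-x}y\,\Pi^+(dy)<0$, and this is the case for large $|x|$. Thus $\Theta(H)<0$ again.

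Since $\Theta$ has mass zero,
\[
(\Theta\varphi)(u)=-p\,\Theta\bigl((-\infty,-u)\bigr)-(1-p)\,\Theta\bigl((-\infty,-u]\bigr).
\]
This is positive for $u\in\mathcal B$ and zero elsewhere. The probability measure $\tilde R$ has an atom at zero. Applying \req{theta} to $\varphi$ therefore proves the lemma.
\end{prf}

\begin{prf}[Proof of Proposition \ref{global}]
We must show that $(1-\eps c(b))F_\eps(b)<F(b)$ on $\mathcal B$.

Let $\eps>0$. Then $F_\eps=AF$, and $\nu$ is carried by $(-\infty,0)$. By \req{eigen} and the monotonicity of $c$,
\[
(\Lambda_-F_\eps)(b)=\rho\,c(b)F(b)-\int c(b+x)F(b+x)\,\nu(dx)\le c(b)F_\eps(b).
\]
The claim now follows from Lemma \ref{key}.

Let $\eps<0$. Put $\omega(b)=(1+|\eps|c(b))F_\eps(b)/F(b)$, and let $\bar\omega<\infty$ be its supremum over $\mathcal B$. Lemma \ref{key} reads
\[
(1+|\eps|C)F_\eps(b)<F(b)+|\eps|\int|x|\,F_\eps(b+x)\,\Pi^-(dx).
\]
For $x<0$ the monotonicity of $c$ gives $F_\eps(b+x)\le\bar\omega F(b+x)/(1+|\eps|c(b))$. By \req{eigen}, $\int|x|F(b+x)\,\Pi^-(dx)=(C-c(b))F(b)$. Substituting, we obtain
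\begin{equation}\label{contract}
\omega(b)-1<(\bar\omega-1)\,\frac{|\eps|\,(C-c(b))}{1+|\eps|C}.
\end{equation}
The fraction lies between $0$ and $|\eps|C/(1+|\eps|C)<1$. If $\bar\omega>1$, taking the supremum over $b$ gives a contradiction. So $\bar\omega\le1$, and then \req{contract} gives $\omega(b)<1$.
\end{prf}

\begin{prf}[Proof of Theorem \ref{main}]
Necessity was shown in the previous section. Assume \req{crit}. Since $c_r(h,1)=0<\gamma(h)$, there is $v'\in[v,1)$ with $c_r(h,v')=\gamma(h)$. Take a credit filter with $\theta=1$ and volume $v'$. By the concavity of $g$ and Proposition \ref{global}, for $\eps\ne0$,
\[
g(h+\eps)N(h+\eps)\le g(h)\bigl(1-\eps\gamma(h)\bigr)N(h+\eps)<g(h)N(h).
\]
Lowering $\theta$ to $v/v'$ multiplies $N$ by a constant and brings the volume to $v$.
\end{prf}

\section{Dynamical equilibrium}\label{sdyn}

We now return to the setting of \cite{lsyz}, where nobody optimizes and profitable sellers are copied. At time $t$ there are $B(t)$ buyers and $S(t)$ listed sellers. Each buyer seeks one visit per unit time, and a seller can handle at most $\bar\eta$. Listed sellers are thus visited at the rate
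\begin{equation}\label{clock}
\frac{d\tau}{dt}=\eta(t)=\min\{B(t)/S(t),\bar\eta\},\qquad\tau(0)=0 .
\end{equation}
Sellers retire at rate one. Each sale by a seller of honesty $h$ attracts on average $g(h)$ applicants, who have the same honesty and an empty record. We start with $B(0)>0$ and a unit mass of applicants of uniformly distributed honesty. We leave out two ingredients of \cite{lsyz}: the overlap between products and desires, and the continuing entry of sellers with random honesty.

Fix a filter with $a(\emptyset)f(\emptyset)>0$, since otherwise nothing is sold. Let $L_h(s)\ge K_h(s)$ be the probability of being listed at age $s$, retirement apart. In the mean-field description, sellers of honesty $h$ have density $e^{-t}z_h(\tau)$ and sell at the total rate $\eta e^{-t}x_h(\tau)$, where
\begin{align}
x_h(\tau)&=K_h(\tau)+g(h)\int_0^\tau K_h(\tau-s)\,x_h(s)\,ds,\label{ren}\\
z_h(\tau)&=L_h(\tau)+g(h)\int_0^\tau L_h(\tau-s)\,x_h(s)\,ds .\nonumber
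\end{align}
So $S=e^{-t}\int z_h\,dh$, and the rate of transactions is $V=\eta e^{-t}\int x_h\,dh\le\eta S\le B$. Honesty is distributed over the transactions with a density proportional to $x_h$, whose mean we call $\avg h$. Buyers obey the equation of \cite{lsyz},
\begin{equation}\label{buy}
\frac{dB}{dt}=c_BB-(1-\Gamma_B)B,\qquad \Gamma_B=\avg h\,V/B,
\end{equation}
with an external growth factor $c_B>0$. The functions $K_h,L_h$ are $1$-Lipschitz and $z_h>0$, so \req{clock} and \req{buy} have a unique global solution. The growth rate of the market is
\[
\lambda=\limsup_{t\to\infty}t^{-1}\ln V(t).
\]

Let $\mathcal R$ be the set of pairs $(h,r)$ with $h\in[0,1]$ and $0<r\le g(h)$ such that
\[
h=0\qquad\text{or}\qquad \gamma(h)\le c_r\bigl(h,r/g(h)\bigr).
\]

\begin{theo}\label{dyn}
In the market \req{clock}--\req{buy} the following hold.

(i) For every filter with $\lambda>-1$ there is $(h,r)\in\mathcal R$ such that $\limsup\avg h\le h$ and $\lambda\le\min\{c_B+h,\bar\eta r\}-1$.

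(ii) For every $(h,r)\in\mathcal R$ there is a filter under which the honesty distribution converges to the point mass at $h$, and $t^{-1}\ln V(t)\to\min\{c_B+h,\bar\eta r\}-1$. If $h>0$ it can be taken to be a credit filter.

Consequently
\begin{equation}\label{growth}
\sup_{\rm filters}\lambda=\sup_{(h,r)\in\mathcal R}\min\{c_B+h,\ \bar\eta r\}-1 .
\end{equation}
\end{theo}

\begin{prf}
First, $\tau\to\infty$. Otherwise $e^tS$ would be bounded while $e^tB\ge B(0)$, and $\eta$ would be bounded away from zero, a contradiction.

The quantity $g(h)N_r(h)/r$ is continuous in $(h,r)$ and strictly decreasing in $r$. Hence the fitness
\[
r(h)=\inf\{r>0:\ g(h)N_r(h)\le r\}\in[0,g(h)]
\]
is continuous. Let $r^*$ be its maximum.

For $r>0$ with $r\ge r(h)$, the function $\psi(s)=g(h)e^{-rs}K_h(s)$ is a possibly defective probability density. By \req{ren}, its renewal density is $g(h)e^{-r\tau}x_h(\tau)$. No visit occurs during a time $u$ with probability $e^{-u}$, so $K_h(s+u)\ge e^{-u}K_h(s)$. The hazard rate of $\psi$ is therefore at most $1+r$. The renewal density is the mean hazard rate at the current age, so
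\begin{equation}\label{upper}
x_h(\tau)\le(1+r)e^{r\tau}/g(1).
\end{equation}
If $r=r(h)>0$, then $\psi$ is a proper density, continuous and exponentially bounded. The key renewal theorem \cite[Chapter XI]{feller} shows that $e^{-r(h)\tau}x_h(\tau)$ has a positive limit. Suppose $r^*>0$. Fatou's lemma and \req{upper} then give
\begin{equation}\label{laplace}
\tau^{-1}\ln\int_0^1x_h(\tau)\,dh\to r^* .
\end{equation}
By \req{upper} and \req{laplace}, the honesty distribution concentrates on any neighbourhood of the set where $r(\cdot)=r^*$.

(i) Since $\tau\le\bar\eta t$, the bound \req{upper} gives $\lambda\le\bar\eta r^*-1$. In particular $r^*>0$. Let $h^*$ be the largest maximizer of $r(\cdot)$. Then $\limsup\avg h\le h^*$, and \req{buy} with $V\le B$ gives $\lambda\le c_B+h^*-1$. Moreover $g(h)N_{r^*}(h)\le r^*$ for all $h$, with equality at $h^*$. So the pair $(h^*,r^*/g(h^*))$ is sustainable at the rate $r^*$, and $(h^*,r^*)\in\mathcal R$ by Theorem \ref{main}.

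(ii) Take the filter of Theorem \ref{main} that sustains $(h,r/g(h))$ at the rate $r$, or the filter that ignores ratings if $h=0$. Then $r(h)=r$, and $r(h')<r$ for all $h'\neq h$. This proves the convergence of the honesty distribution.

Here $f\equiv1$, so $z_{h'}=x_{h'}$ and $K_{h'}$ is nonincreasing. Take $h'$ with $r(h')\ge r/2$, and form $\psi$ with the rate $r(h')$. Its hazard rate now lies between $r(h')$ and $1+r(h')$. The renewal process and its stationary version can thus be made to renew together at the first point of a Poisson process of rate $r(h')$. Their renewal densities differ by at most $e^{-r(h')\tau}$. It follows that
\[
x_{h'}(\tau)=M(h')e^{r(h')\tau}+O(1)
\]
uniformly on this set of $h'$, with $M$ between two positive constants. Let $W(\tau)$ be the integral of the leading term over the set. By \req{upper} and the continuity of $r(\cdot)$, we have $\int x_{h'}\,dh'\sim W$ and $W'/W\to r$.

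Put $\zeta=e^tB/W(\tau)$, so that $B/S\sim\zeta$. Equations \req{clock} and \req{buy} give
\[
\frac{d\ln\zeta}{dt}=\Phi(\zeta)+o(1),\qquad
\Phi(\zeta)=c_B+h\min\{1,\bar\eta/\zeta\}-r\min\{\zeta,\bar\eta\}.
\]
Let $\eta^*=\min\{(c_B+h)/r,\bar\eta\}$. The function $\Phi$ is nonincreasing and is positive below $\eta^*$, so $\liminf\zeta\ge\eta^*$. If $\eta^*<\bar\eta$, it is negative above $\eta^*$, so $\zeta\to\eta^*$. In both cases $\eta(t)\to\eta^*$, and \req{laplace} yields $t^{-1}\ln V\to r\eta^*-1$.
\end{prf}

Growth acts as impatience. A lineage of sellers that multiplies at rate $r$ gains little from sales made after age $1/r$, so the filter must work with about $1/r$ ratings. Formula \req{growth} balances this against the buyers' demand for honesty.

\section{Noise vs Coarseness}

In \cite{lsyz} imprecise ratings are regarded as a minor problem when trade is plentiful, and coarse forms as the serious one. Within our model both effects can be measured.

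We begin with noise. Fix the form and $h$, let $I(h)=\Ex\xi_1^2$ be the Fisher information of one rating, and let $r\to0$. By Donsker's theorem, $\sqrt r\,J$ converges in law to the maximum of a Brownian motion of variance $I(h)$ up to an independent exponential time of mean one. This maximum is exponential with mean $\sqrt{I(h)/2}$. Doob's inequality gives $r\Ex J^2\le4I(h)$, so the integrals of the quantile functions converge too. For fixed $v\in(0,1)$ we obtain
\begin{equation}\label{asym}
C_r(h)\sim\sqrt{\frac{I(h)}{2r}},\qquad
c_r(h,v)\sim\sqrt{\frac{I(h)}{2r}}\;\frac{1-v}{v}\,\ln\frac1{1-v}.
\end{equation}
In this limit the trade-off between honesty and volume has the same shape for all forms.

\begin{coro}\label{margin}
Let $g(h)=1+m-h$, and fix $c_B$ and the rating form. Let $m_c$ be the infimum of the margins for which some filter achieves $\lambda=c_B$, the growth rate of a perfectly honest market. Then, as $\bar\eta\to\infty$,
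\[
m_c\sim\sqrt{\frac{2(1+c_B)}{\bar\eta\,\chi^2}},\qquad
\chi^2=I(1)=\sum_y\frac{(P(y)-Q(y))^2}{P(y)} .
\]
\end{coro}

\begin{prf}
Put $r_0=(1+c_B)/\bar\eta$. By Theorem \ref{dyn}, $\lambda=c_B$ is achievable exactly when $(1,r)\in\mathcal R$ for some $r\ge r_0$. Since $\gamma(1)=1/m$ and $C_r$ decreases with $r$, this requires $mC_{r_0}(1)\ge1$. The lower bound follows from \req{asym}.

Conversely, let $m=(1+\delta)\sqrt{2r_0/\chi^2}$ with $\delta>0$. Then $r_0/m\to0$. So for any fixed $v_0\in(0,1)$ we eventually have $c_{r_0}(1,r_0/m)\ge c_{r_0}(1,v_0)$. If $v_0$ is small, \req{asym} shows that the right side eventually exceeds $1/m$. Hence $(1,r_0)\in\mathcal R$.
\end{prf}

Compare this with a binary form that never errs, a case outside our assumptions. Delisting at the first complaint gives $N(h)=r/(1+r-h)$, which sustains $h=1$ as soon as $m\ge r$. This is the classical premium of \cite{kl,shapiro}. With any fixed noisy form the premium is of order $\sqrt r$, whatever use is made of the ratings.

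We turn to coarseness. Think of $(P,Q)$ as everything a buyer perceives. A \emph{$k$-level coarsening} maps his perception, possibly at random, to one of at most $k$ answers. Its score is the conditional mean of $\xi$ given the answer. The next result is an analogue, for our capacity, of the reverse data processing inequalities of \cite{bnop,pjl}, and it uses the same dyadic idea.

\begin{theo}\label{coarse}
There is a universal constant $\kappa$ with the following property. Let $h,r\in(0,1]$ and $k\ge2$, and put $\phi=\sqrt{k/\ln(2/r)}$. Every rating form has a $k$-level coarsening, which may depend on $h$ and $r$, whose capacity is at least $\kappa^{-1}\min\{1,\phi\}\,C_r(h)$. There is also a form all of whose $k$-level coarsenings have capacity at most $\kappa\,\phi\,C_r(h)$.
\end{theo}

\begin{prf}
The sign $\asymp$ denotes equality up to universal factors. Choose $n=2^\ell$ with $1\le n(1-\beta)<2$. Then $\ell+1\asymp\ln(2/r)$. Put $\sigma_j=\Ex(\xi_1^2+\dots+\xi_j^2)^{1/2}$. The Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{ct} states that $\Ex|X_j|\asymp\sigma_j$.

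The sequence $\sigma_j$ is nondecreasing and subadditive. Also $\sigma_j/\sqrt j$ is nondecreasing, by Jensen's inequality applied to leave-one-out averages. Hence $\sigma_j\le\sqrt{j/n}\,\sigma_n$ for $j\le n$, and $\sigma_j\le2j\sigma_n/n$ for $j>n$. This gives $\sum_j\beta^j\sigma_j/j\le4\sigma_n$. The terms $n\le j<2n$ alone contribute at least $\beta^{2n}\sigma_n/2$, and $\beta^{2n}\ge4^{-4}$ because $\beta\ge1/2$. Thus $C\asymp\sigma_n$, for every form.

Breaking ties at random, write $|\xi|$ as a nonincreasing function of a variable $\Omega$ that is uniform on $(0,1)$. Define the events $\Delta_0=\{n\Omega\le1\}$ and $\Delta_j=\{2^{j-1}<n\Omega\le2^j\}$ for $1\le j\le\ell$. Let $d_j$ be the conditional mean of $|\xi|$ on $\Delta_j$, and put $e_j=d_j\sqrt{n\Prb(\Delta_j)}$. For $j\ge1$ we have $|\xi|\le d_{j-1}$ on $\Delta_j$, and $\Prb(\Delta_j)\le2\Prb(\Delta_{j-1})$. Therefore, with the Euclidean norm,
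\begin{equation}\label{sigup}
\sigma_n\le n\Ex[|\xi|;\Delta_0]+\bigl(n\Ex[\xi^2;\Delta_0^c]\bigr)^{1/2}\le3\|e\| .
\end{equation}

Split $\Delta_j$ according to the sign of $\xi$. One part, $\Delta_j'$, satisfies $|\Ex[\xi;\Delta'_j]|\ge d_j\Prb(\Delta_j)/2$. Let $\mathcal J$ index the $k-1$ largest of the positive $e_j$, or all of them if there are fewer. The coarsening reports which $\Delta'_j$ with $j\in\mathcal J$ has occurred, or that none has.

Let $n_j$ count the answer $j$ among $n$ ratings. By H\"older's inequality,
\[
\Ex\sqrt{n_j}\ge\frac{(\Ex n_j)^{3/2}}{(\Ex n_j^2)^{1/2}}\ge\frac{\Ex n_j}{\sqrt{1+\Ex n_j}}\ge\frac{n\Prb(\Delta'_j)}{\sqrt{2n\Prb(\Delta_j)}} .
\]
Write $\sigma'_n$ for the analogue of $\sigma_n$ for the coarsening. The convexity of the norm gives
\begin{equation}\label{siglow}
\sigma'_n\ge\Bigl(\sum_{j\in\mathcal J}\Ex[\xi\,|\,\Delta_j']^2\,\bigl(\Ex\sqrt{n_j}\bigr)^2\Bigr)^{1/2}\ge\Bigl(\frac18\sum_{j\in\mathcal J}e_j^2\Bigr)^{1/2}.
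\end{equation}
The last sum is at least $\min\{1,(k-1)/(\ell+1)\}\|e\|^2$. With \req{sigup}, this proves the first claim.

For the second, let $\xi=\pm2^{-j/2-1}$ on $\Delta_j$, with a fair independent sign, and let $P_h$ be the law of $\xi$. This is the score of the form $P=(1+(1-h)\xi)P_h$, $Q=(1-h\xi)P_h$. Here $e_j^2\ge1/8$ and $\xi$ is constant on each $\Delta_j'$. So the estimate \req{siglow} applies to $\sigma_n$ itself, with all indices, and gives $\sigma_n\ge\sqrt{\ell+1}/8$. On the other hand $|\xi|\le(n\Omega)^{-1/2}/2$, so $\Ex[\xi;\Delta]^2\le\Prb(\Delta)/n$ for every event $\Delta$. The score of any $k$-level coarsening thus has second moment at most $k/n$, and $\sigma_n'\le\sqrt k$.
\end{prf}

A well-chosen yes-or-no question therefore loses at most a factor of order $\sqrt{\ln(2/r)}$ in capacity. To keep a constant fraction, a number of levels of order $\ln(2/r)$ is always sufficient and sometimes necessary. Noise, by contrast, raises the premium by a factor of order $1/\sqrt r$. For small $r$ it is much the larger obstacle.

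\section{Comments}

For sellers of fixed honesty, what a rating form can achieve at a given target is determined by one distribution: that of the lowest point of the score walk before a geometric time. Its mean bounds the selective pressure, and its quantiles give the price of that pressure in lost trade. No rule for forming or using reputations from a seller's own record does better than a running balance with a fixed initial credit.

The assumptions matter in different ways. The linear law \req{ph} is essential to our proof of Proposition \ref{global}, while Proposition \ref{local} needs only independent ratings with a bounded score. Permanent delisting presupposes that identities can be checked, and the cost of cheap pseudonyms \cite{fr} is not included. In Theorem \ref{dyn} the filter is the same at all times, and there are no mutations or uninformed entrants.

Finally, a seller who could watch his balance and cheat only when it is high would exploit a credit filter. Such strategies add constraints to \req{sust}, so condition \req{crit} remains necessary for sustaining a constant honesty, but we do not claim that it remains sufficient. We leave open the best growth rate of a market in which these strategies can also be imitated.

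\begin{thebibliography}{99}
\bibitem{akerlof} G.A. Akerlof, The market for ``lemons'', Quart. J. Econ. 84 (1970) 488.
\bibitem{lsyz} P. Laureti, F. Slanina, Y.-K. Yu, Y.-C. Zhang, Buyer feedback as a filtering mechanism for reputable sellers, arXiv:physics/0207020 (2002).
\bibitem{kl} B. Klein, K.B. Leffler, The role of market forces in assuring contractual performance, J. Polit. Econ. 89 (1981) 615.
\bibitem{shapiro} C. Shapiro, Premiums for high quality products as returns to reputations, Quart. J. Econ. 98 (1983) 659.
\bibitem{dell} C. Dellarocas, Reputation mechanism design in online trading environments with pure moral hazard, Inform. Syst. Res. 16 (2005) 209.
\bibitem{gj} N. Garg, R. Johari, Designing optimal binary rating systems, arXiv:1806.06908.
\bibitem{ssw} L. Shan, A. Sun, J. Wang, Two is better than one: optimizing binary rating scales for online platforms, arXiv:2611.23626.
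\bibitem{hl} J. H\"orner, N.S. Lambert, Motivational ratings, Rev. Econ. Stud. 88 (2021) 1892.
\bibitem{ss} M. Saeedi, A. Shourideh, Optimal rating design under moral hazard, arXiv:2008.09529.
\bibitem{hio} F. Hoffmann, R. Inderst, M. Opp, Only time will tell: a theory of deferred compensation, Rev. Econ. Stud. 88 (2021) 1253.
\bibitem{gs} G. Georgiadis, B. Szentes, Optimal monitoring design, Econometrica 88 (2020) 2075.
\bibitem{vsm} B. Velasevic, E. Saig, E. Mazumdar, Anytime contracts for AI services, arXiv:2610.22781.
\bibitem{cklt} D. Cetemen, Y. Kim, F. Li, C.R. Taylor, Midterm review, arXiv:2609.07871.
\bibitem{mirrlees} J.A. Mirrlees, The theory of moral hazard and unobservable behaviour: Part I, Rev. Econ. Stud. 66 (1999) 3.
\bibitem{rogerson} W.P. Rogerson, The first-order approach to principal-agent problems, Econometrica 53 (1985) 1357.
\bibitem{jewitt} I. Jewitt, Justifying the first-order approach to principal-agent problems, Econometrica 56 (1988) 1177.
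\bibitem{dlt} D.A. Darling, T. Liggett, H.M. Taylor, Optimal stopping for partial sums, Ann. Math. Statist. 43 (1972) 1363.
\bibitem{weber} R. Weber, On the Gittins index for multiarmed bandits, Ann. Appl. Probab. 2 (1992) 1024.
\bibitem{km} H. Kaspi, A. Mandelbaum, L\'evy bandits: multi-armed bandits driven by L\'evy processes, Ann. Appl. Probab. 5 (1995) 541.
\bibitem{spitzer} F. Spitzer, A combinatorial lemma and its application to probability theory, Trans. Amer. Math. Soc. 82 (1956) 323.
\bibitem{feller} W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, New York, 1971.
\bibitem{bnop} A. Bhatt, B. Nazer, O. Ordentlich, Y. Polyanskiy, Information-distilling quantizers, IEEE Trans. Inform. Theory 67 (2021) 2472.
\bibitem{pjl} A. Pensia, V. Jog, P.-L. Loh, Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities, IEEE Trans. Inform. Theory 70 (2024) 389.
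\bibitem{ct} Y.S. Chow, H. Teicher, Probability Theory, 3rd ed., Springer, New York, 1997.
\bibitem{fr} E.J. Friedman, P. Resnick, The social cost of cheap pseudonyms, J. Econ. Manag. Strategy 10 (2001) 173.
\end{thebibliography}

\end{document}
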